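# The Minimax Rate of AUPRC Learning from a Single Query

Claude

*Autonomous unpublished manuscript*

## Abstract

The area under the precision-recall curve (AUPRC) is the usual measure of a ranking when positives are rare. Existing guarantees for learning it from a single query concern smooth surrogates or regular parametric models. We determine the minimax rate for the true AUPRC, with no assumption on the distribution. Suppose that the query has $N$ items, the positive rate is $\pi$, and the level sets of the model class have VC dimension $d$. The optimal excess AUPRC at confidence $1-\delta$ is of order $\sqrt{(d+\log(1/\delta))/(N\pi)}$. Thus the expected number of positives determines the rate, however extreme the imbalance. The rate is attained in polynomial time, given a weighted classification oracle, by one ranker that competes with the best model at every cutoff simultaneously. Direct AUPRC optimization does not attain it. The worst-case generalization gap is of order $\sqrt{d\log(1/\pi)/(N\pi)}$, and for some classes every algorithm that returns a model from the class pays this logarithm.

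## 1 Introduction

AUPRC, or average precision, is a standard metric in retrieval, detection and medical screening, where a few relevant items must be found among many irrelevant ones. Many methods therefore train a model by maximizing the empirical AUPRC or a surrogate of it [4, 20, 25].

Much less is known about generalization. Bounds that average over many independent queries say nothing about one long list. Wen, Xu, Yang, He and Huang [24] raised this *single-query* problem and analyzed a stochastic algorithm through a listwise notion of stability. Their excess risk bound is for a smooth surrogate under a Polyak–Łojasiewicz condition. It leaves the underlying question open: **how many examples are needed to learn the true AUPRC, and does direct optimization achieve that number?** Appendix A reviews related work.

Three difficulties stand in the way of a sharp answer.

**(a)** Precision depends on false positive rates of order $\pi$. Uniform convergence at that scale loses a factor $\log(1/\pi)$, which is unbounded in the regime that AUPRC is meant for.

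**(b)** AUPRC is most sensitive at the top of the list. An error $\varepsilon$ in recall at every cutoff can cost $\varepsilon\log(1/\varepsilon)$.

**(c)** The top lists of a ranker are nested. Optimal classifiers for separate cutoffs need not be nested, and the known ways of merging them lose logarithmic factors.

For **(a)**, we first learn small regions that contain almost all positives of every competitive set. For **(b)**, we fit cost-sensitive classifiers inside these regions, with a penalty that adapts to their size. For **(c)**, we merge the classifiers by a betting procedure in which a threshold receives more capital only after many predictions have fallen near it.

Our contributions are the following.

- **An optimal algorithm.** Its excess AUPRC is $O(\sqrt{(d+\log(1/\delta))/(N\pi)})$, even against a benchmark that picks a different model at each cutoff (Theorem 1).
- **A matching lower bound.** It holds against that benchmark for every class with $d\ge3$, and against the best single model for linear scorers (Theorem 2).
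- **The price of direct optimization.** We bound the single-query generalization gap and show that the additional $\log(1/\pi)$ is unavoidable, in the worst case, for algorithms that stay in the class (Theorem 3).

## 2 Problem Formulation

### 2.1 Preliminaries on AUPRC

**Notations.** Let $(x,y)$ be a random element of $\mathcal X\times\{0,1\}$, and let $\pi=\mathbb P(y=1)>0$. The letter $K$ denotes an absolute constant that may change from line to line, and $A\lesssim B$ means $A\le KB$. Sets are identified with their indicators. We make the usual measurability assumptions.

A *ranker* $h$ gives each item a real score, possibly using an independent random seed for each item. Ties are broken uniformly at random. Its *top list* at cutoff $s\in[0,1]$ is the function $f:\mathcal X\to[0,1]$ giving the probability that $x$ falls in the top fraction $s$ of the population. Thus $\mathbb Ef(x)=s$.

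Put $T_h(s)=\mathbb E[yf(x)]$. This function is nondecreasing and 1-Lipschitz. The precision at cutoff $s$ is $T_h(s)/s$ and the recall is $T_h(s)/\pi$. Integration by parts gives

$$
\mathrm{AUPRC}(h)=\frac1\pi\int_0^1\frac{T_h(s)}{s}\,dT_h(s)=\frac\pi2+\frac1{2\pi}\int_0^1\Big(\frac{T_h(s)}s\Big)^2ds. \tag{1}
$$

For continuously distributed scores, this is the definition used in [24]. We write $\mathrm{AUPRC}(h;S)$ for (1) under the empirical distribution of a sample $S$, with value 0 if $S$ has no positives. With $N^+$ positives and no ties, it differs from the usual average precision by at most $(1+\log N^+)/N^+$, since precision changes by at most $1/j$ across the $j$-th positive.

### 2.2 Learning from a Single Query

A query is a sample $S$ of $N$ independent copies of $(x,y)$. Let $\mathcal H$ be a class of score functions. Let $\mathcal C$ consist of $\emptyset$, $\mathcal X$ and all level sets $\{h>c\}$ and $\{h\ge c\}$ with $h\in\mathcal H$, and let $d$ be its VC dimension. Linear scorers on $\mathbb R^k$ have $d=k+1$. ReLU networks with $W$ weights and depth $L$ have $d=O(WL\log W)$ [2].

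Our benchmark is the *precision-recall envelope*

$$
T^*(s)=\sup\{\mathbb E[yg(x)]:\ g\in\mathrm{conv}(\mathcal C),\ \mathbb Eg(x)=s\}.
$$

Let $\mathrm{AUPRC}^*$ be the right side of (1) with $T^*$ in place of $T_h$. Every top list of $h\in\mathcal H$ is a convex combination of two level sets, so

$$
\mathrm{AUPRC}^*\ge\sup_{h\in\mathcal H}\mathrm{AUPRC}(h).
$$

The algorithm accesses $\mathcal C$ through a *weighted classification oracle*. This is any deterministic rule that takes finitely many points with real weights and returns a member of $\mathcal C$ of largest total weight.

## 3 AUPRC Optimization by Filtering and Nesting

Fix $\delta\in(0,1/8]$. Split the query into blocks $S_0,\dots,S_5$ of size $n=\lfloor N/6\rfloor$. Let $\hat\pi$ be the positive rate in $S_0$, and set $a=\min\{1,2\hat\pi\}$. Define

$$
m=na,\qquad D=d+\log(1/\delta),\qquad \varepsilon=\sqrt{D/m},\qquad \psi(u)=(u+\varepsilon)^{1/4}.
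$$

The algorithm uses a sufficiently large absolute constant $K_0$ and a sufficiently small absolute constant $\varepsilon_0$, chosen in that order. If $a=0$ or $\varepsilon>\varepsilon_0$, it returns a constant score. The lemmas of this section hold for any fixed $a\in[\pi,1]$ with $\varepsilon\le\varepsilon_0$.

We measure positives and size in units of $a$:

$$
\mu(f)=\mathbb E[yf(x)]/a,\qquad w(f)=\mathbb E[f(x)]/a .
$$

Hence $\mu(f)\le\min\{1,w(f)\}$ for $0\le f\le1$. The empirical versions on $S_i$ are $\hat\mu_i$ and $\hat w_i$, which are counts divided by $m$. For a cost $\theta\in[0,1]$, put

$$
G_\theta=\mu-\theta w,\qquad Q_\theta=\mu+\theta w.
$$

Maximizing the *gain* $G_\theta$ is cost-sensitive classification. Finally, let $\mathcal B$ be the set of powers of two in $[\varepsilon,1]$, and put $\eta_b=\varepsilon b^{-2/3}$ for $b\in\mathcal B$. Note that $\eta_b\le\varepsilon^{1/3}\le1/8$.

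### 3.1 Filtering

The first stage learns a region whose size, in units of $a$, does not depend on the imbalance. It uses Hanneke's subsequence scheme [12], recalled in Appendix B.1.

**Algorithm 1 (filter at accuracy $\alpha$).** For each subsequence $S'$ of $S_3$ in the scheme, let
$$c(C)=\alpha^5\,\#\{\text{entries of }S'\text{ in }C\}/m,$$
and build a set $U(S')$ in two passes, starting from $U=\emptyset$.

1. While some $C\in\mathcal C$ has $\hat\mu_1(C\setminus U)>c(C)+\alpha$, replace $U$ by $U\cup C$.
2. While some $C\in\mathcal C$ has $\hat\mu_2(C\setminus U)>4c(C)+8\alpha$, replace $U$ by $U\cup C$.

Each test is one oracle call. Return the set $U_\alpha$ of points that lie in more than half of the sets $U(S')$.

**Lemma 1 (Filtering).** Let $\varepsilon^{5/4}\le\alpha\le1$. With probability at least $1-K\alpha\delta$,
$$
w(U_\alpha)\lesssim\alpha^{-5},\qquad\text{and}\qquad \mu(C\setminus U_\alpha)\lesssim\alpha\quad\text{for all }C\in\mathcal C\text{ with }w(C)\le\alpha^{-4}.
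$$

**Remark 1.** We need accuracies $\alpha$ well below $\varepsilon$. One pass may select $1/\alpha$ sets, and the uniform deviation bound for their union is about $\varepsilon^2/\alpha$, which is too large. The second pass corrects this on fresh data, and the proof shows that it selects far fewer sets.

### 3.2 Fitting on Shells

Let $I=\lfloor\log_2\varepsilon^{-5/4}\rfloor$. Run Algorithm 1 with $\alpha=2^{-i}$ for $i=0,\dots,I$, and form the disjoint *shells*
$$X_i=U_{2^{-i}}\setminus\bigcup_{l<i}U_{2^{-l}}.$$

Put $\kappa_{i,b}=K_0(i+1)\eta_b$. For a cost $\theta$ and a shell $X_i$, maximize

$$
\hat G_\theta(A)-4\kappa_{i,b}\big(b+\hat Q_\theta(A)\big) \tag{2}
$$

over $A\in\{C\cap X_i:C\in\mathcal C\}$ and $b\in\mathcal B$, where the hats refer to $S_4$. This takes one oracle call for each $b$. Call the maximizing set $V_{\theta,i}$, and let $V_\theta=\bigcup_iV_{\theta,i}$.

**Lemma 2 (Fitting).** With probability at least $1-K\delta$, for all $\theta\in(0,1]$ and $C\in\mathcal C$,
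$$
G_\theta(V_\theta)-K_0\varepsilon\big(\theta w(V_\theta)\big)^{1/3}\ \ge\ G_\theta(C)-K\varepsilon\psi(w(C)).
$$

The term subtracted on the left pays for the last stage.

### 3.3 Nesting

Let $\theta_0=0$ and $\theta_j=(1+\varepsilon)^{j-J}$ for $1\le j\le J$, where $J$ is the least integer that makes $\theta_1\le\varepsilon^4$. Then $J\lesssim\varepsilon^{-1}\log(1/\varepsilon)$. Write $V_j=V_{\theta_j}$. For a fractional score $z\in[0,J]$, define

$$
\varphi_j(z)=\min\{1,\max\{0,z-j+1\}\},\qquad
\sigma_j^+=V_j(x)\big(1-\varphi_j(z)\big),\qquad \sigma_j^-=\big(1-V_j(x)\big)\varphi_j(z).
$$

The last two quantities are the two ways in which giving $x$ the score $z$ can disagree with $V_j$.

**Algorithm 2 (nesting).** We maintain *accounts*, each with a wealth and a bet that depends on $(x,z)$.

- A global account has initial wealth 1 and always bets $-1/2$.
- Each index $j\in\{1,\dots,J\}$ has a current *phase* $b\in\mathcal B$, starting with the smallest. On entering phase $b$, it starts a counter at 0 and opens two accounts, each with initial wealth $b^2$. They bet $\eta_b\sigma_j^+$ and $-\eta_b\sigma_j^-$ during this phase, and 0 afterwards.

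Process the examples $(x_t,y_t)$ of $S_5$ in order, for $t=1,\dots,n$.

1. Let $F_t(x,z)$ be the sum of wealth times bet over all accounts. Let $z_t(x)$ be the smallest $z\in[0,J]$ with $F_t(x,z)\le0$. It exists because $F_t(x,\cdot)$ is continuous and piecewise linear, and $F_t(x,J)\le0$.
2. Put $p_t=\theta_{\lceil z_t(x_t)\rceil}$. Evaluate the bets at $(x_t,z_t(x_t))$, and multiply each wealth by $1+\text{bet}\cdot(y_t-p_t)$.
3. For each $j$, with current phase $b$, add $\theta_j(\sigma_j^++\sigma_j^-)$ to the counter if $\theta_j/(1+6\eta_b)\le p_t\le(1+6\eta_b)\theta_j$. If the counter has reached $bm$ and $b<1$, move $j$ to phase $2b$.

The output ranker $\hat h$ gives an item $x$ the score $\lfloor z_t(x)+\xi\rfloor$, where $t\in\{1,\dots,n\}$ and $\xi\in[0,1)$ are drawn uniformly and independently.

The probability that $x$ receives a score of at least $j$ is $f_j(x)=\frac1n\sum_t\varphi_j(z_t(x))$.

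**Lemma 3 (Nesting).** For any fixed sets $V_1,\dots,V_J$, with probability at least $1-K\delta$, for all $j$,
$$
G_{\theta_j}(V_j)-G_{\theta_j}(f_j)\le K_0\varepsilon\Big[\big(\theta_jw(V_j)\big)^{1/3}+\psi(w(f_j))\Big].
$$

**Remark 2.** Giving all thresholds equal capital would cost a factor $\sqrt{\log J}$. Here only $O(b^{-5/3})$ thresholds complete phase $b$, so those that do can be given capital that does not depend on $J$.

## 4 Generalization of AUPRC

Throughout this section, $\delta\in(0,1/8]$ and
$$
\epsilon_N=\sqrt{\frac{d+\log(1/\delta)}{N\pi}}.
$$
The lemmas of Section 3 are proved in Appendix B, and the results below in Appendix C.

### 4.1 The Minimax Rate

**Theorem 1 (Upper bound).** The algorithm of Section 3, run with confidence parameter $\delta/K$, uses a number of oracle calls and arithmetic operations that is polynomial in $N$. It does not need to know $\pi$. For every distribution, with probability at least $1-\delta$,
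$$
\mathrm{AUPRC}(\hat h)\ \ge\ \mathrm{AUPRC}^*-K\epsilon_N\ \ge\ \sup_{h\in\mathcal H}\mathrm{AUPRC}(h)-K\epsilon_N .
$$
On the same event, the precision of $\hat h$ at every cutoff $s\in[\pi\epsilon_N,1]$ satisfies
$$
\frac{T_{\hat h}(s)}s\ \ge\ \frac{T^*(s)}s-K\epsilon_N\Big(\frac\pi s\Big)^{3/4}.
$$

**Theorem 2 (Lower bound).** Let $\mathcal C$ have VC dimension $d\ge3$, and let $\pi\le1/2$. For every algorithm and every $N$, there is a distribution with positive rate $\pi$ under which, with probability at least $\delta$, the output $\hat h$ satisfies
$$
\mathrm{AUPRC}^*-\mathrm{AUPRC}(\hat h)\gtrsim\min\{1,\epsilon_N\}.
$$
For linear scorers on $\mathbb R^{d-1}$, the same holds with $\sup_{h\in\mathcal H}\mathrm{AUPRC}(h)$ in place of $\mathrm{AUPRC}^*$.

**Remark 3.** The proof uses only $d$ shattered points. Hence the envelope can be learned uniformly over distributions if and only if $d$ is finite. The faster rates in [24] do not conflict with Theorem 2, because they concern a surrogate under a curvature assumption.

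The same construction gives a bound with no logarithmic factors for all cost-weighted classification losses at once. Let
$$L_\theta(C)=\theta\,\mathbb P(x\in C,y=0)+(1-\theta)\,\mathbb P(x\notin C,y=1).$$

**Corollary 1.** Run the algorithm of Theorem 1 with $a=1$, and let $\hat p(x)=\theta_{\hat h(x)}$. With probability at least $1-\delta$,
$$
\sup_{\theta\in[0,1]}\Big[L_\theta(\{\hat p>\theta\})-\inf_{C\in\mathcal C}L_\theta(C)\Big]\lesssim\sqrt{\frac{d+\log(1/\delta)}N},
$$
where the loss of $\hat p$ is averaged over its seed.

### 4.2 Direct AUPRC Optimization

**Theorem 3 (The price of staying in the class).**

(i) For every $\mathcal H$ and every distribution, with probability at least $1-\delta$,
$$
\sup_{h\in\mathcal H}\big|\mathrm{AUPRC}(h;S)-\mathrm{AUPRC}(h)\big|\lesssim\sqrt{\frac{d\log(2/\pi)+\log(1/\delta)}{N\pi}}.
$$

(ii) For all $d\ge2$ and $\pi\le1/16$, there is a class $\mathcal H$ whose level sets have VC dimension $d$ and which has the following property. For every $N$ and every algorithm with output $\hat h\in\mathcal H$, some distribution with positive rate $\pi$ gives
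$$
\sup_{h\in\mathcal H}\mathrm{AUPRC}(h)-\mathbb E\,\mathrm{AUPRC}(\hat h)\gtrsim\min\Big\{1,\sqrt{\frac{d\log(1/\pi)}{N\pi}}\Big\}.
$$
This remains true if $\hat h$ draws a member of $\mathcal H$ for each item, from a learned distribution that does not depend on the item.

**Remark 4.** The excess AUPRC of an empirical maximizer is at most twice the gap in (i). So the term $d\log(1/\pi)$ is sharp in both parts. If $N\pi\to\infty$ while $\log(1/\pi)\ge N\pi$, every algorithm confined to the class in (ii) has excess AUPRC bounded away from zero. The excess in Theorem 1 tends to zero in the same regime. No choice of surrogate, sampling scheme or regularizer removes this difference.

## 5 Conclusion & Future Work

The minimax rate for the true AUPRC is that of binary classification, with the sample size replaced by the expected number of positives. A weighted classification oracle suffices to attain it. In general, the learner must combine models rather than select one.

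The results have limits. The oracle is computationally hard for many classes, the ranker is randomized, and we have not optimized the constants or run experiments. Theorem 3(ii) concerns a worst-case class, and we do not claim it for every class. It remains open to attain Theorem 1 with a score that is deterministic up to tie-breaking, and to find the sharp rate when $\mathrm{AUPRC}^*$ is close to 0 or 1.

## A Related Work

### A.1 AUPRC Optimization and Generalization

Direct optimization has been studied with structured SVMs [25], smooth relaxations [4] and stochastic compositional methods [20, 24]. The empirical precision-recall curve of a fixed scorer is analyzed in [3, 6]. Vemuri and Srebro [22] give uniform bounds for predictive values at a cutoff. Ma, Lyu and Zhang [15] obtain AUPRC bounds of order $N^{-1/4}$ for regular parametric models. Aghbalou, Portier and Sabourin [1] identify $N\pi$ as the effective sample size for the balanced classification risk, which gives false positives much less weight than precision does. To our knowledge, the minimax rate for AUPRC was not known.

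Our envelope is the precision-recall form of the ROC convex hull [19]. Building a scorer from classifiers at several levels appears in [7].

### A.2 Optimal Classification and Omniprediction

Hanneke [12] removed the logarithm from realizable PAC learning by voting, and we use his theorem as a black box. Hanneke, Larsen and Zhivotovskiy [13] showed that proper agnostic learners lose a logarithm when the best error is small. Theorem 3(ii) adapts their hard instance, and their algorithm also fits separately on a region of small probability. The optimal bound for a single agnostic classifier is due to Mathiasen, Qian and Zhivotovskiy [16]. These results concern one loss and do not produce a ranking.

Omnipredictors [11] compete with a class under many losses at once. For proper losses, the rate $\sqrt{d/N}$ is obtained up to logarithmic factors in [9, 18]; see also [17] for deterministic predictors. Such bounds are additive, and converting them to recall divides the error by $\pi$. Corollary 1 removes the logarithms from the bound of [9] for weighted 0–1 losses, using a randomized predictor.

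We take from [9] the plan of fitting one classifier per cost and then merging the classifiers online. Algorithm 2 draws on defensive forecasting [23], multiplicative updates with second-order bounds [5], and experts that are active only part of the time [8]. The new ingredients are the two-pass filter, the size-adaptive fit on shells, and the rule that releases capital according to local counts.

## B Proofs on Filtering, Fitting and Nesting

### B.1 Tools

**(T1)** By Sauer's lemma, the sets obtained from $k$ members of $\mathcal C$ by a fixed Boolean formula, which may also involve fixed sets, have VC dimension $\lesssim kd\log(2k)$. By [14], every subfamily of $\mathcal C$ contains an $\alpha$-net for the distance $\mu(C\triangle C')$ with at most $(K/\alpha)^{Kd}$ members.

**(T2)** Let $\nu$ be $\mu$ or $w$. Let $\mathcal A$ have VC dimension at most $v$, where $v\ge1$, and let all its members lie in one set of $\nu$-measure at most $Z$. For $\rho\in(0,Z]$ and $\ell\ge1$, with probability at least $1-e^{-\ell}$, every $A\in\mathcal A$ with $\nu(A)\le\rho$ satisfies

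$$
|\hat\nu(A)-\nu(A)|\lesssim\sqrt{\rho\Lambda/m}+\Lambda/m,\qquad \Lambda=v\log(eZ/\rho)+\ell. \tag{3}
$$

This is the local maximal inequality [10, Theorem 3.1], combined with [14] and Talagrand's inequality, written in units of $a$.

Apply it with $\rho=2^{-j}Z$ and with $\ell+j+1$ in place of $\ell$, for all $j\ge0$. It follows that, for any *floor* $\rho_0\in(0,Z]$, with probability at least $1-e^{-\ell}$, (3) holds for every $A\in\mathcal A$ with $\rho=\max\{\nu(A),\rho_0\}$.

**(T3)** Hanneke [12, Theorem 2] gives an explicit scheme that selects, by position, an odd number $O(n)$ of subsequences of a sequence of length $n$. Suppose that $n$ independent points are labeled by a target in a class of VC dimension $v$. Apply to each subsequence a fixed rule that returns a member of the class consistent with that subsequence. Then for $\ell\ge1$, with probability at least $1-e^{-\ell}$, the majority vote has error $\lesssim(v+\ell)/n$.

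**Lemma 4 (Voting).** Let a fixed rule map every finite sequence $S'$ to a set $U(S')$ that contains at most $B$ entries of $S'$ and belongs to a class of VC dimension at most $v$, where $v,B\ge1$. Apply the rule to Hanneke's subsequences of $n$ independent points. With probability at least $1-e^{-\ell}$, the majority set has probability $\lesssim(v+B+\ell)/n$.

*Proof.* Attach an independent uniform tag in $[0,1]$ to each point. Map the tagged sequence $S'$ to the set $U(S')\times[0,1]$ with the tagged entries of $S'$ removed. This rule is consistent with the empty target.

Its outputs have the form $(U\times[0,1])\setminus F$ with $|F|\le B$. Together with $\emptyset$, these sets have at most $1+(ek/v)^v(ek/B)^B$ traces on $k\ge\max\{v,B\}$ points. So their VC dimension is $\lesssim v+B$. Apply (T3), and note that the finitely many removed tagged points have probability zero. ∎

### B.2 Proof of Lemma 1

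Let $E$ be the event that $\hat\mu_1(\mathcal X)\le2$ and $\hat\mu_2(\mathcal X)\le2$. It fails with probability at most $2e^{-m/3}\le\alpha\delta$. We work on $E$.

**Size.** Each pass selects at most $2/\alpha$ sets. The costs $c(C)$ of the selected sets sum to at most 2 in the first pass and at most $1/2$ in the second. So $U(S')$ is a union of at most $4/\alpha$ members of $\mathcal C$, and it contains at most $3m\alpha^{-5}$ entries of $S'$.

Condition on $S_1$ and $S_2$. By (T1) and Lemma 4, with probability at least $1-\alpha\delta$,
$$
w(U_\alpha)\lesssim\frac{d\alpha^{-1}\log(8/\alpha)+m\alpha^{-5}+\log(1/(\alpha\delta))}{m}\lesssim\alpha^{-5}.
$$

**Coverage by one voter.** Let $\tau=K\varepsilon^2\log^2(1/\varepsilon)$. For small $\varepsilon_0$ we have $\tau^2\le\varepsilon^{15/4}\le\alpha^3$, and in particular $\tau\le\alpha$.

Consider a class as in (T1), built from $k$ members of $\mathcal C$ with $1\le k\le4/\alpha$. Apply (T2) with $Z=1$, floor $\varepsilon^2$ and $\ell=\log(9/(\alpha^2\delta))$. By the arithmetic-geometric mean inequality, with probability at least $1-\alpha^2\delta/9$, every set $A$ in the class satisfies

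$$
|\hat\mu(A)-\mu(A)|\le\mu(A)/2+k\tau/2. \tag{4}
$$

Fix one subsequence $S'$, and let $U^1$ be the result of its first pass. For $0\le k\le2/\alpha$ and $C,C_1,\dots,C_k\in\mathcal C$, write
$$A=(C_1\cup\dots\cup C_k)\setminus U^1,\qquad A'=C\setminus(U^1\cup A).$$
Call $S'$ *good* if, for all such choices,

$$
\mu(A)\le2\hat\mu_1(A)+(2/\alpha+k)\tau,\qquad \hat\mu_2(A)\le2\mu(A)+k\tau,\qquad \mu(A')\le2\hat\mu_2(A')+(k+1)\tau. \tag{5}
$$

The first inequality follows from (4), since $U^1$ is a union of at most $2/\alpha$ sets. The other two follow from (4) conditionally on $S_1$ and $S_3$, which determine $U^1$. By a union bound over $k$, the probability that $E$ holds and $S'$ is not good is at most $\alpha\delta$.

Suppose that $S'$ is good. Let $C_1,\dots,C_k$ be the sets selected in its second pass, and put $c'=\sum_lc(C_l)$. The selection rule gives $\hat\mu_2(A)\ge4c'+8\alpha k$. The stopping rule of the first pass gives
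$$\hat\mu_1(A)\le\sum_l\hat\mu_1(C_l\setminus U^1)\le c'+\alpha k.$$
The first two inequalities in (5) now yield
$$
4c'+8\alpha k\le4c'+4\alpha k+4\tau/\alpha+3k\tau .
$$
Since $\tau\le\alpha$, we get $k\le4\tau/\alpha^2$. The third inequality in (5) and the stopping rule of the second pass then give, for every $C\in\mathcal C$,
$$
\mu(C\setminus U(S'))\le8c(C)+16\alpha+\tau+4\tau^2/\alpha^2\le8\alpha^5\hat w_3(C)+21\alpha .
$$

**Coverage by the majority.** By Markov's inequality, outside an event of probability $4\alpha\delta$, at least three quarters of the voters are good. A point outside $U_\alpha$ is missed by at least half of the voters. So at least a quarter of all voters are good and miss that point. Therefore
$$
\mu(C\setminus U_\alpha)\le32\alpha^5\hat w_3(C)+84\alpha\qquad\text{for all }C\in\mathcal C.
$$

Take an $\alpha$-net of $\{C:w(C)\le\alpha^{-4}\}$ from (T1). By the Chernoff bound, all its members have $\hat w_3(C)\le2\alpha^{-4}$, except with probability $(K/\alpha)^{Kd}\exp(-m\alpha^{-4}/3)\le\alpha\delta$. Hence $\mu(C\setminus U_\alpha)\le148\alpha$ on the net, and $\mu(C\setminus U_\alpha)\le149\alpha$ on the whole family. ∎

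### B.3 Proof of Lemma 2

The failure probabilities in Lemma 1 sum to at most $K\delta$ over $\alpha=2^{-i}$. Condition on shells for which

$$
w(X_i)\lesssim32^i,\qquad \mu\Big(C\setminus\bigcup_{l\le i}X_l\Big)\lesssim2^{-i}\quad\text{whenever }w(C)\le16^i. \tag{6}
$$

**Deviations on a shell.** Apply (T2) to the sets $C\cap X_i$, with $Z=K32^i$, floor $\varepsilon^2$ and $\ell=\log(1/\delta)+i+1$. The failure probabilities sum to at most $K\delta$. Here $\Lambda\lesssim(i+1)D\log(e+1/\rho)$. Since $\rho\ge\varepsilon^2$, the right side of (3) is at most a constant times

$$
(i+1)\varepsilon\sqrt\rho\,\log(e+1/\rho)\lesssim(i+1)\varepsilon(\rho^{1/3}+\rho^{1/2}). \tag{7}
$$

For $\theta\le1$ we have $\theta(\rho^{1/3}+\rho^{1/2})\le(\theta\rho)^{1/3}+(\theta\rho)^{1/2}$. Also, for $r\ge0$ and $0<b\le1$,

$$
\max\{r^{1/3},r^{1/2}\}\le b^{-2/3}(b+r). \tag{8}
$$

Take $r=Q_\theta(A)+\varepsilon^2$, and use $\varepsilon^2\le b$. If $K_0$ is large enough, then for all $i$, $\theta$, $b\in\mathcal B$ and $A=C\cap X_i$,
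$$
|\hat\mu_4(A)-\mu(A)|+\theta|\hat w_4(A)-w(A)|\le\kappa_{i,b}\big(b+Q_\theta(A)\big).
$$

For small $\varepsilon_0$ we have $\kappa_{i,b}\le K_0(I+1)\varepsilon^{1/3}\le1/2$. So $b+\hat Q_\theta(A)$ lies between $1/2$ and $3/2$ times $b+Q_\theta(A)$. The objective (2) therefore lies between

$$
G_\theta(A)-7\kappa_{i,b}\big(b+Q_\theta(A)\big)\qquad\text{and}\qquad G_\theta(A)-\kappa_{i,b}\big(b+Q_\theta(A)\big). \tag{9}
$$

Let $O_i$ be the maximum of (2) on shell $i$. The upper bound in (9) and (8) give
$$O_i\le G_\theta(V_{\theta,i})-K_0\varepsilon(\theta w(V_{\theta,i}))^{1/3}.$$
The shells are disjoint and the cube root is subadditive, so

$$
G_\theta(V_\theta)-K_0\varepsilon(\theta w(V_\theta))^{1/3}\ge\sum_iO_i. \tag{10}
$$

**Comparison with $C$.** Put $u=w(C)$ and $\mu_i=\mu(C\cap X_i)$. Suppose first that $u\le\varepsilon^{-4}$, which is at most $16^I$.

On shell $i$, take $A=C\cap X_i$ if this set has nonnegative gain, and $A=\emptyset$ otherwise. Then $G_\theta(A)\ge G_\theta(C\cap X_i)$ and $Q_\theta(A)\le2\mu_i$. Choose $b\in\mathcal B$ within a constant factor of $\mu_i+\varepsilon$. By (9),
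$$
O_i\ge G_\theta(C\cap X_i)-K(i+1)\varepsilon\big(\mu_i^{1/3}+\varepsilon^{1/3}\big).
$$

By (6), the part of $C$ outside all shells has gain $\lesssim2^{-I}\lesssim\varepsilon^{5/4}$. Also $(I+1)^2\varepsilon^{1/3}\lesssim\varepsilon^{1/4}$. In view of (10), it remains to show that
$$\sum_i(i+1)\mu_i^{1/3}\lesssim u^{1/4}.$$

We have $\mu_i\le\min\{1,u\}$. By (6), we also have $\mu_i\lesssim2^{-i}$ whenever $i\ge1$ and $16^{i-1}\ge u$.

- If $u\le1$, then $\mu_i^{1/3}\lesssim u^{1/4}2^{-i/12}$ for all $i$, which suffices.
- If $u>1$, the sum is $\lesssim\log^2(2u)\lesssim u^{1/4}$.

Finally, if $u>\varepsilon^{-4}$, then $\varepsilon\psi(u)\ge1\ge G_\theta(C)$, and the claim follows from the case $C=\emptyset$. ∎

### B.4 Proof of Lemma 3

We use two elementary inequalities: $\log(1+r)\ge r-r^2$ for $|r|\le1/2$, and $(y-p)^2\le y+p$ for $y,p\in[0,1]$.

**Step 1: the total capital is bounded.** Let $W$ be the sum of the initial wealths of all accounts ever opened. Put $\Pi=\sum_tp_t$ and $Y=\sum_ty_t$.

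The bets in round $t$ change the total wealth by $F_t(x_t,z_t(x_t))(y_t-p_t)$. If $z_t(x_t)>0$, the first factor is zero by continuity. If $z_t(x_t)=0$, the first factor is nonpositive and $p_t=0$. So betting never increases the total wealth. All wealths are positive, and hence each is at most $W$.

Round $t$ adds to a phase-$b$ counter only if $\theta_j$ is within a factor $1+6\eta_b$ of $p_t$. There are $\lesssim\eta_b/\varepsilon=b^{-2/3}$ such indices $j$, and each receives at most $2p_t$. Therefore $\lesssim b^{-5/3}\Pi/m$ indices complete phase $b$, and
$$
W\lesssim1+J\varepsilon^2+\frac\Pi m\sum_{b\in\mathcal B}b^{1/3}\lesssim1+\frac\Pi m .
$$

The global account gives $(\Pi-Y)/2-(\Pi+Y)/4\le\log W$. Thus $\Pi\le3Y+K+4\Pi/m$, and so $\Pi\le6Y+K$.

Since $\mathbb EY\le m$, we get $\mathbb EW\lesssim1$. Moreover, $Y\le2m$ with probability at least $1-\delta$. On that event, $\Pi\lesssim m$ and $W\lesssim1$.

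**Step 2: from realized to expected regret.** For an index $j$, abbreviate $\theta=\theta_j$. Let $\sigma_t^\pm$ be the values of $\sigma_j^\pm$ in round $t$, and put $r_t=(\sigma_t^+-\sigma_t^-)(y_t-\theta)$. Let $\mathbb E_t$ denote expectation given the earlier rounds. Since $\sigma_j^+-\sigma_j^-=V_j(x)-\varphi_j(z)$,

$$
\sum_{t=1}^n\mathbb E_tr_t=m\big(G_\theta(V_j)-G_\theta(f_j)\big). \tag{11}
$$

For a phase $b$, write $\eta=\eta_b$, and let $\sum'$ run over the rounds in which $j$ is in that phase. Whether round $t$ is such a round is determined by the earlier rounds. We have
$$\mathbb E_te^{-\eta r_t-\eta^2r_t^2}\le1-\eta\mathbb E_tr_t\le e^{-\eta\mathbb E_tr_t}.$$
Hence the variable
$$
M_{j,b}=\exp{\sum}'\big(\eta\mathbb E_tr_t-\eta r_t-\eta^2r_t^2\big)
$$
has expectation at most 1. It equals 1 if the phase is never opened, so $\mathbb E[M_{j,b}\mathbf 1_{\text{opened}}]\le\mathbb P(\text{opened})$.

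Summing over all pairs $(j,b)$ gives $\mathbb E\sum_{\text{opened}}b^2M_{j,b}\le\mathbb EW\lesssim1$. By Markov's inequality, with probability at least $1-\delta$, every opened phase of every index satisfies

$$
{\sum}'\mathbb E_tr_t\le{\sum}'(r_t+\eta r_t^2)+L/\eta,\qquad L=\log\frac K{\delta b^2}. \tag{12}
$$

**Step 3: the regret in one phase.** The two accounts of the phase start at $b^2$ and never exceed $W\lesssim1$. Taking logarithms gives

$$
{\sum}'\sigma_t^+\big[(1-\eta)y_t-(1+\eta)p_t\big]\le L/\eta,\qquad
{\sum}'\sigma_t^-\big[(1-\eta)p_t-(1+\eta)y_t\big]\le L/\eta. \tag{13}
$$

At most one of $\sigma_t^\pm$ is nonzero, so
$$
r_t+\eta r_t^2\le\sigma_t^+\big[(1+\eta)y_t-(1-\eta)\theta\big]+\sigma_t^-\big[(1+\eta)\theta-(1-\eta)y_t\big].
$$

Let $q=(1+\eta)/(1-\eta)$. Since $\eta\le1/8$, we have $q^2\le1+6\eta$. Use the two inequalities in (13), with weights $q$ and $1/q$, to eliminate the labels:

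$$
{\sum}'(r_t+\eta r_t^2)\le{\sum}'\Big[(1-\eta)\sigma_t^+(q^2p_t-\theta)+(1+\eta)\sigma_t^-(\theta-p_t/q^2)\Big]+3L/\eta. \tag{14}
$$

Consider the two terms in the bracket.

- If $\sigma_t^+>0$, then $z_t(x_t)<j$, so $p_t\le\theta$. The first term is then at most $6\eta\theta\sigma_t^+$, and it is positive only if $p_t>\theta/q^2$.
- If $\sigma_t^->0$, then $z_t(x_t)>j-1$, so $p_t\ge\theta$. The second term is then at most $4\eta\theta\sigma_t^-$, and it is positive only if $p_t<q^2\theta$.

Every round with a positive bracket is therefore recorded by the counter. So the sum on the right of (14) is at most $6\eta$ times the final value of the counter. That value is at most $bm+1\le2bm$ if $b<1$, and at most $2\Pi\lesssim m$ if $b=1$.

Since $L\lesssim D\log(e/b)$ and $D=m\varepsilon^2$, (12) gives
$$
{\sum}'\mathbb E_tr_t\lesssim\eta_bbm+L/\eta_b\lesssim m\varepsilon\big(b^{1/3}+b^{2/3}\log(e/b)\big)\lesssim m\varepsilon b^{1/3}.
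$$
Let $b_j$ be the last phase opened by $j$. Summing over the phases and using (11),

$$
G_\theta(V_j)-G_\theta(f_j)\lesssim\varepsilon b_j^{1/3}. \tag{15}
$$

**Step 4: the last phase.** Put $\sigma_t=\sigma_t^++\sigma_t^-\in[0,1]$. If $b_j$ is the first phase, then $b_j<2\varepsilon$. Otherwise the preceding phase was completed, and $b_jm/2\le\theta\sum_t\sigma_t$.

We have $\mathbb E_te^{\sigma_t}\le e^{2\mathbb E_t\sigma_t}$. So, with probability at least $1-\delta$, for all $j$,
$$
\sum_t\sigma_t\le2\sum_t\mathbb E_t\sigma_t+\log(J/\delta)\lesssim m\big(w(V_j)+w(f_j)+\varepsilon\big).
$$
Thus $b_j\lesssim\min\{1,\theta w(V_j)+w(f_j)+\varepsilon\}$, and
$$b_j^{1/3}\lesssim(\theta w(V_j))^{1/3}+\psi(w(f_j)).$$
Substitute this into (15). None of the constants in this proof depends on $K_0$, so the lemma holds once $K_0$ is large enough. ∎

## C Proofs on Generalization

### C.1 Proof of Theorem 1 and Corollary 1

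**Running time.** Each set selected by Algorithm 1 covers a new sample point, and there are $O(n)$ voters. Also $1/\varepsilon\le\sqrt n$, so $I$, $J$ and $|\mathcal B|$ are polynomial in $n$. This proves the claim on the running time.

**Reduction to small $\epsilon_N$.** Both inequalities are trivial if $\epsilon_N$ exceeds a small constant, because $T^*(s)/s\le\min\{1,\pi/s\}\le(\pi/s)^{3/4}$. Otherwise, the Chernoff bound gives $\pi\le a\le4\pi$ with probability at least $1-\delta$. Then $\varepsilon$ is within a constant factor of $\epsilon_N$, and $\varepsilon\le\varepsilon_0$. We work on the events of Lemmas 2 and 3. The total failure probability is at most $K\delta$, and replacing $\delta$ by $\delta/K$ changes $D$ by a constant factor.

**All costs.** Put $e(u)=K\varepsilon\psi(u)$, which is increasing and concave. Lemmas 2 and 3, together with Jensen's inequality, give

$$
G_{\theta_j}(f_j)\ge G_{\theta_j}(g)-e(w(g))-e(w(f_j))\qquad\text{for all }g\in\mathrm{conv}(\mathcal C) \tag{16}
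$$

and $1\le j\le J$. Set $f_0=1$, $f_{J+1}=0$ and $\theta_{J+1}=1$. Then (16) holds trivially for $j=0$ and $j=J+1$ as well.

**All cutoffs.** Write $R(u)=T_{\hat h}(au)/a$ and $R^*(u)=T^*(au)/a$ for $0<u\le1/a$. We claim that

$$
R^*(u)-R(u)\lesssim\varepsilon\psi(u). \tag{17}
$$

Since $R^*\le1$, we may assume that $u\le\varepsilon^{-4}$.

The top list of $\hat h$ with $w(f)=u$ has the form $f=\lambda f_j+(1-\lambda)f_{j+1}$, for some $0\le j\le J$ and $\lambda\in[0,1]$. Put
$$
\Delta=\lambda\big(w(f_j)-u\big)=(1-\lambda)\big(u-w(f_{j+1})\big)\in[0,u].
$$
Take any $g\in\mathrm{conv}(\mathcal C)$ with $w(g)=u$. Average (16) for $j$ and $j+1$, with weights $\lambda$ and $1-\lambda$. By concavity of $e$,
$$
\mu(f)\ge\mu(g)-2e(u)-(\theta_{j+1}-\theta_j)\Delta .
$$

If $j=0$, the last term is at most $\varepsilon^4u\le\varepsilon u^{1/4}$. If $j\ge1$, it is at most $\varepsilon\theta_j\Delta$. In that case, (16) with $g=0$ gives
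$$\theta_j\Delta\le\lambda\theta_jw(f_j)\le1+2e(u)\lesssim1.$$
Also $\theta_j\Delta\le u$, so $\theta_j\Delta\lesssim u^{1/4}$. This proves (17). Dividing by $u=s/a$ gives the bound on precision.

**The area.** By (1), (17) and $R^*(u)\le\min\{u,1\}$,
$$
\mathrm{AUPRC}^*-\mathrm{AUPRC}(\hat h)\le\frac a\pi\int_0^{1/a}\frac{R^*(u)\,(R^*(u)-R(u))_+}{u^2}\,du
\lesssim\varepsilon+\varepsilon\int_\varepsilon^\infty\min\{u,1\}\,u^{-7/4}\,du\lesssim\varepsilon .
$$
This proves Theorem 1.

**The corollary.** With $a=1$ we have $w\le1$, and the claim is trivial if $\varepsilon>\varepsilon_0$. For $\theta\in[\theta_{j-1},\theta_j)$, the event $\hat p(x)>\theta$ has probability $f_j(x)$. Replacing $\theta_j$ by $\theta$ changes each gain by at most $\varepsilon$. Since $L_\theta=(1-\theta)\pi-G_\theta$, the claim follows from (16). For $\theta=1$, the loss of $\hat p$ is zero. ∎

### C.2 Proof of Theorem 2

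**The distributions.** Let $k=2\lfloor(d-1)/2\rfloor\ge d/2$, and take $k+1$ points shattered by $\mathcal C$. One point has probability $1-2\pi$ and label 0. The other $k$ points have probability $2\pi/k$ each and are grouped into pairs. In each pair, one point is *good*, with $\mathbb P(y=1\mid x)=1/2+\gamma$, and the other has $\mathbb P(y=1\mid x)=1/2-\gamma$. Here $0<\gamma\le1/4$. The positive rate is $\pi$.

Use the notation of C.1 with $a=\pi$. On the support, every level set of $\mathbb P(y=1\mid x)$ agrees with a member of $\mathcal C$. By the Neyman–Pearson lemma, $R^*\ge R$ for every ranker, and $R^*(u)=(1/2+\gamma)u$ for $u\le1$.

For linear scorers, choose the points to be affinely independent. A linear function can then order them by $\mathbb P(y=1\mid x)$, so $\mathrm{AUPRC}^*$ is attained in $\mathcal H$.

**Reduction to testing.** Let $\beta(u)$ be the $w$-mass that the top list of size $u$ places on points that are not good. For $u\le1$ we have $R^*(u)-R(u)\ge2\gamma\beta(u)$. Since top lists are nested, $\beta(u)\ge\beta(1)-(1-u)$. By (1),
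$$
\mathrm{AUPRC}^*-\mathrm{AUPRC}(\hat h)\ge\frac12\int_0^1\frac{R^*(R^*-R)}{u^2}\,du\ge\frac\gamma2\int_0^1\beta(u)\,du\ge\frac{\gamma\beta(1)^2}4 .
$$

Let $f$ be the top list of size 1. In each pair, guess that the good point is the one with the larger value of $f$, breaking ties by a fixed rule. Let $\omega$ be the fraction of wrong guesses. A wrong guess implies $1-f(\text{good})+f(\text{other})\ge1$. Summing over the pairs with weight $2/k$ gives $\omega\le2\beta(1)$. So the excess AUPRC is at least $\gamma\omega^2/16$.

**Testing bounds.** Swapping the roles in one pair changes the law of the sample by a Kullback–Leibler divergence of at most $64N\pi\gamma^2/k$. We use two standard inequalities [21, Chapter 2].

First take $\gamma^2=\min\{1/16,\,k/(512N\pi)\}$, and choose the good points uniformly at random. By Pinsker's inequality, each guess is wrong with probability at least $3/8$. Hence some distribution in the family has $\mathbb E\omega\ge3/8$, and therefore $\mathbb P(\omega\ge1/4)\ge1/6\ge\delta$.

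Next take $\gamma^2=\min\{1/16,\,\log(1/(4\delta))/(32N\pi)\}$, and compare two distributions that differ in every pair. Their divergence is at most $\log(1/(4\delta))$, and their values of $\omega$ sum to 1. By the Bretagnolle–Huber inequality, one of them has $\mathbb P(\omega\ge1/2)\ge\delta$.

Since $\delta\le1/8$, the larger of the two values of $\gamma$ is $\gtrsim\min\{1,\epsilon_N\}$. ∎

### C.3 Proof of Theorem 3

**(i)** Let $\bar\epsilon$ be the square root in the statement. We may assume that it is smaller than an absolute constant. Use the whole sample as one block, with $a=\pi$.

Apply (T2) to $\mathcal C$ with $Z=1/\pi$, floor $\bar\epsilon^2$ and $\ell=\log(2/\delta)$. As in (7), with probability at least $1-\delta$, both choices of $\nu$ satisfy
$$
|\hat\nu(C)-\nu(C)|\lesssim\bar\epsilon\big[(\nu(C)+\bar\epsilon^2)^{1/3}+(\nu(C)+\bar\epsilon^2)^{1/2}\big]\qquad\text{for all }C\in\mathcal C.
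$$
By concavity, this extends to $\mathrm{conv}(\mathcal C)$. Taking $\nu=\mu$ and $C=\mathcal X$ shows that the empirical positive rate $\pi_S$ equals $\pi(1+O(\bar\epsilon))$.

Fix $h\in\mathcal H$, and let $R$ and $R_S$ be its population and empirical curves in units of $\pi$. If $f$ is its population top list of size $u$, then $R(u)=\mu(f)$ and $R_S(\hat w(f))=\hat\mu(f)$. Since $R_S$ is 1-Lipschitz,
$$|R_S(u)-R(u)|\lesssim\bar\epsilon(u^{1/3}+u^{1/2})\qquad\text{for }u\ge\bar\epsilon.$$
Both curves are at most $\min\{u,2\}$. Therefore
$$
\int_0^{1/\pi}\frac{|R_S^2-R^2|}{u^2}\,du\lesssim\bar\epsilon+\bar\epsilon\int_{\bar\epsilon}^\infty\frac{\min\{u,1\}(u^{1/3}+u^{1/2})}{u^2}\,du\lesssim\bar\epsilon .
$$
By (1),
$$\mathrm{AUPRC}(h;S)=\frac{\pi_S}2+\frac{\pi}{2\pi_S}\int_0^{1/\pi}\frac{R_S(u)^2}{u^2}\,du,$$
and the claim follows.

**(ii)** Let $M=\lceil1/\pi\rceil\ge16$ and $\mathcal X=\{x_0\}\cup([d]\times[M])$. For $\iota\in[M]^d$, let $h_\iota$ be the indicator of $\{x_0\}\cup\{(l,\iota_l):l\in[d]\}$. Let $\mathcal H$ consist of these functions.

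The points $(l,1)$, $l\in[d]$, are shattered by the level sets. A shattered set of three or more points cannot contain $x_0$, or two points with the same first coordinate. So the VC dimension is $d$.

Fix $0<\gamma\le1/2$. Under the distribution indexed by $\iota$, the point $x_0$ has probability $\pi$ and label 1, and all other points have label 0. The points $(l,\iota_l)$ have probability $(1-\gamma)\pi\zeta/d$ each. The remaining points have probability $\pi\zeta/d$ each. Normalization gives
$$\zeta=\frac{1-\pi}{\pi(M-\gamma)}\in[1/2,1].$$

Suppose that the index of the output differs from $\iota$ in a fraction $\omega$ of the coordinates. For a ranker that draws an index for each item, let $\omega$ be the mean fraction. In either case the precision is constant until the recall reaches 1, so
$$
\mathrm{AUPRC}(\hat h)=\frac1{1+\zeta(1-\gamma+\gamma\omega)}\le\mathrm{AUPRC}(h_\iota)-\frac{\gamma\omega}8 .
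$$

Changing one coordinate of $\iota$ changes the law of the sample by a Kullback–Leibler divergence of
$$\frac{N\pi\zeta}{d}\,\gamma\log\frac1{1-\gamma}\le\frac{2N\pi\gamma^2}d.$$
Choose $\gamma^2=\min\{1/4,\,d\log M/(8N\pi)\}$, and draw $\iota$ uniformly. By Fano's inequality, applied conditionally on the other coordinates, each coordinate is wrong with probability at least $1-1/4-\log2/\log M\ge1/2$. Hence $\mathbb E\omega\ge1/2$ for some $\iota$, and the expected excess AUPRC is at least $\gamma/16$. ∎
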